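# Sharp Thresholds for Imaging-Assisted Heritability Estimation and Gene Mapping in a Gaussian Polygenic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging genetic studies may have fewer subjects $n$ than causal variants $s$, among $p$ genotyped variants. We determine when a brain image makes the genetic variance of a clinical score measurable in such a study. We assume independent Gaussian genotypes, Gaussian effects on a causal set shared by the image and the score, and $\sqrt s\ll n\ll s\ll p$ on a polynomial scale. The genetic and environmental covariances of the image are known. Its principal heritabilities are bounded away from one, and their effective number is polynomially smaller than $s$. The image then matters through one number, the sum $D$ of its squared principal heritabilities. We find the exact exponent of the smallest measurable genetic variance, which falls from $\sqrt p/n$ to $\sqrt s/n$ as $n^2D/(s^2\log p)$ grows. A polynomial-time estimator attains it without knowing $s$. Gene mapping has an all-or-nothing transition at $n^2D=4s^2\log(p/s)$, and consistent estimation of the genetic variance begins strictly earlier. At a logarithmic cost, the upper bounds in the mapping regime extend to fixed effects and to uncorrelated non-Gaussian genotypes, under fourth-moment and minimum-signal conditions.

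## 1 Introduction

Imaging genetic studies measure few participants in great depth. The sample from the Alzheimer's Disease Neuroimaging Initiative (ADNI) analyzed by Li, Yu, Marron and Zhu (2022) has 606 subjects, about six million single-nucleotide polymorphisms (SNPs), hippocampal surfaces on a $100\times150$ grid, and thirteen cognitive scores. Those authors fit the partially functional linear model

$$Y_i=X_i^T\beta+\int_{\mathcal T}Z_i(t)\xi(t)\,dt+\epsilon_i \tag{1}$$

with an $\ell_0$ penalty on $\beta$. They compute heritabilities and genetic correlations from the fit, and they conclude that the scores are polygenic. This raises a question that no fit can settle. If the number $s$ of causal SNPs exceeds $n$, does the sample contain any information about heritability, and does the image add to it?

Three lines of work bear on this question. The first concerns one or two traits. Moment estimators have error of order $\sqrt p/n$ for $p>n$ independent SNPs (Haseman and Elston, 1972; Dicker, 2014). Variable selection helps when the effects are very sparse (Bonnet et al., 2015; Guo et al., 2019). Up to logarithms, consistency requires $n\gg\min(s,\sqrt p)$ (Verzelen and Gassiat, 2018). For the ADNI sample, $\sqrt p$ is about $4n$.

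The second concerns recovery of a support shared by many responses. Group penalties are analyzed for $n\gtrsim s$ (Lounici et al., 2011; Obozinski et al., 2011). In signal processing, second moments are known to identify nearly $n^2$ active columns (Pal and Vaidyanathan, 2015; Fengler et al., 2021). Ramesh et al. (2021) show that order $(s/n)^2\log p$ responses are needed when each response has its own design.

The third uses auxiliary information in practice, to find variants (Andreassen et al., 2013; van der Meer et al., 2020) or to partition heritability (Finucane et al., 2015). We know of no result that says how much auxiliary traits measured on the same small sample can contribute to heritability estimation by revealing its causal set.

We answer this question in the Gaussian polygenic model of Section 2. There the SNPs are independent, the causal set is shared, the image has known covariance components satisfying a spectral condition, and $\sqrt s\ll n\ll s$. The main result, Theorems 1 and 2, gives the exact exponent of the smallest genetic variance that can be measured. Above it, a weighted moment estimator is ratio consistent. Below it, no procedure can tell the genetic variance from zero.

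In particular, a sufficiently rich image lowers the required sample size from $\min(s,\sqrt p)$ to $s^{1/2+\delta}$, for any $\delta>0$. Theorem 3 gives the sharp constant for gene mapping, and shows that heritability can be estimated in a range where no method finds a positive fraction of the causal SNPs. Theorem 4 is a less sharp upper bound without normality or random effects.

The exponents have the form familiar from sparse mixtures (Ingster, 1997; Donoho and Jin, 2004), but the lower bound needs a different argument. The genotypes and the image are already strongly dependent under the null hypothesis, and we must show that the score adds nothing to this dependence. We do so by adjoining many copies of the score, bounding their total information one causal SNP at a time, and averaging over the copies. The averaging is related to the pinning argument of Montanari (2008).

Section 2 describes the problem. Section 3 presents the estimator and the theorems. Section 4 evaluates the thresholds at the ADNI dimensions, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

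## 2 Data and Problem Description

We observe genotypes $X_i\in\mathbb R^p$, an image on $d$ grid points and a score $Y_i$, for $i=1,\dots,n$. The image is the sum of a genetic and an environmental component. A linear change of coordinates brings their covariances to $H=\operatorname{diag}(h_1,\dots,h_d)$ and $I-H$. We call the $h_k$ the *principal heritabilities* and put

$$D=\sum_{k=1}^d h_k^2 .$$

Let $Z_i\in\mathbb R^d$ be the image in these coordinates and let $S$ be the causal set. We complete model (1) with the path from genes to image:

$$Z_i=B^TX_{iS}+E_i,\qquad Y_i=X_{iS}^T\beta+Z_i^T\xi+\sigma\epsilon_i. \tag{2}$$

The total genetic effect on the score is $\theta=\beta+B\xi$. Our target is the genetic variance

$$g=\|\theta\|^2 .$$

The heritability is $g$ divided by the variance of the score, and the sample variance estimates the latter ratio consistently. We use the following conditions as $p\to\infty$.

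**(A1)** The set $S$ is uniform among subsets of size $s$. The rows of $B$ are $N(0,H/s)$, and $\beta=Ba+\tau\eta$ with $\eta\sim N(0,I_s/s)$. Also $X_i\sim N(0,I_p)$, $E_i\sim N(0,I-H)$ and $\epsilon_i\sim N(0,1)$. The set $S$, the rows of $B$, $\eta$, and all $X_i,E_i,\epsilon_i$ are independent. The unknown parameter $\omega=(\xi,a,\tau,\sigma)$ lies in

$$\Omega=\{\|\xi\|\le1,\ \|a\|\le1,\ 0\le\tau\le1,\ 0\le\sigma\le2\}.$$

**(A2)** The matrix $H$ is known. For a fixed $c_0\in(0,1/2]$, we have $\max_kh_k\le1-c_0$ and $(\operatorname{tr}H)^2\le s^{1-c_0}D$.

**(A3)** We have $n=p^{\nu+o(1)}$ and $s=p^{\alpha+o(1)}$ with $0<\alpha/2<\nu<\alpha<1$, and

$$\frac{n^2D}{4s^2\log p}\to r\in[0,\infty].$$

Condition (A1) is a random effects model in which the score and the image may be correlated both genetically and environmentally. The covariance components in (A2) can be estimated from twins without genotypes (Risk and Zhu, 2021). The condition bounds the effective rank of $H$ and leaves $d$ unrestricted.

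We ask three questions.

- **(Q1)** What is the smallest genetic variance that can be measured?
- **(Q2)** When can genetic variances and covariances be estimated consistently?
- **(Q3)** When can the causal SNPs be found?

## 3 Estimation and Inference Procedures

### 3.1 Estimation Algorithm

The estimator weights each SNP by its association with the image. The weights may capture only a vanishing and unknown fraction of the causal set. The image itself measures this fraction, because its own genetic variance is known.

**Algorithm 1.**

1. Split the subjects into groups of sizes $n_1=n-n_2$ and $n_2=\lfloor n/\log n\rfloor$.
2. On the first group, form the matrix $\mathbf K$ with $K_{il}=Z_i^THZ_l$ for $i\ne l$ and $K_{ii}=0$. With $\mathbf x_j$ the genotype vector of SNP $j$ in this group, put
$$M=\mathbf K/(\sqrt2\|\mathbf K\|_F),\qquad T_j=\mathbf x_j^TM\mathbf x_j .$$
3. On the second group, compute
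$$U_j^Y=\frac{\sum_{i\ne l}X_{ij}X_{lj}Y_iY_l}{n_2(n_2-1)},\qquad U_j^Z=\frac{\sum_{i\ne l}X_{ij}X_{lj}Z_i^THZ_l}{n_2(n_2-1)D}.$$
4. For integers $0\le t\le2\sqrt{\log p}$, let $w_t(y)=\min(1,p^{y-t})$ and
$$\widehat G_t=\sum_jw_t(T_j)U_j^Y,\qquad \widehat N_t=\sum_jw_t(T_j)U_j^Z,\qquad e_t=\frac{1+\{\sum_jw_t(T_j)^2\}^{1/2}}{n_2}.$$
5. Choose $\hat t$ to maximize $\widehat N_t/e_t$, and return $\hat g=\widehat G_{\hat t}/\widehat N_{\hat t}$.

The algorithm uses neither $s$ nor $\omega$, and it does not estimate $\xi$.

### 3.2 Computational Complexity

The two image kernels cost $O(n^2d)$ operations. All of the $T_j$, $U_j^Y$ and $U_j^Z$ cost $O(n^2p)$, and the search over $t$ costs $O(p\sqrt{\log p})$. Under (A3) the total is $O\{n^2(p+d)\}$.

### 3.3 Inference for the Genetic Variance

Define

$$\kappa=\begin{cases}\nu-\dfrac12+r, & 0\le r\le\dfrac{1-\alpha}3,\\[2mm] \nu-\dfrac\alpha2-\dfrac{(1-\alpha-r)^2}{8r}, & \dfrac{1-\alpha}3\le r\le1-\alpha,\\[2mm] \nu-\dfrac\alpha2, & 1-\alpha\le r\le\infty.\end{cases} \tag{3}$$

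The next two theorems show that $p^{-\kappa}$ answers (Q1).

**Theorem 1.** *Assume (A1)–(A3), $r>0$ and $\kappa>0$. For every $\delta>0$,*

$$\sup_{\omega\in\Omega}P_\omega\big(|\hat g-g|>\delta g+p^{-\kappa+\delta}\big)\to0 .$$

*If $r=0$ and $\kappa>0$, the same holds for the unweighted estimator $\sum_jU_j^Y$.*

Let $\Omega_0=\{\omega\in\Omega:a=-\xi,\ \tau=0\}$, on which $g=0$. Let $\omega(g_0)=(0,0,\sqrt{g_0},\sqrt{1-g_0})$, under which $g/g_0\to1$ in probability.

**Theorem 2.** *Assume (A1)–(A3). Fix $\delta>0$ and let $0<g_0\le\min(1/2,p^{-\kappa-\delta})$. Every test $\varphi$, even one that uses $s$ and $g_0$, satisfies*

$$\sup_{\omega\in\Omega_0}P_\omega(\varphi=1)+P_{\omega(g_0)}(\varphi=0)\ge1-o(1).$$

At $r=0$ the limit is the single-trait rate $\sqrt p/n$. For $r\ge1-\alpha$ it is the rate $\sqrt s/n$ of an oracle that knows $S$. On the first branch of (3), the image acts as if it reduced the number of SNPs from $p$ to $p^{1-2r}$.

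If $\nu>1/2$, consistency holds without an image. The case $\nu<1/2$ of (Q2) has a sharp threshold.

**Corollary 1.** *Assume (A1)–(A3) and $\nu<1/2$. Put*

$$r^*=\begin{cases}1/2-\nu,&\nu\ge(1+2\alpha)/6,\\ \big(\sqrt{1-2\alpha+2\nu}-\sqrt{2\nu-\alpha}\big)^2,&\nu<(1+2\alpha)/6.\end{cases}$$

*If $r>r^*$, then $\hat g-g\to0$ in probability, uniformly on $\Omega$. If $r<r^*$, no estimator has this property.*

Now take two scores $Y,Y'$ that satisfy (A1), where the pairs $(\eta_j,\eta'_j)$ are i.i.d. bivariate normal and so are the pairs $(\epsilon_i,\epsilon'_i)$. Then $(Y\pm Y')/2$ also satisfy (A1), and the difference of their genetic variances is $\theta^T\theta'$. So for $r>r^*$ the genetic covariance is consistently estimable. The same is true of the genetic correlation when both genetic variances stay away from zero.

### 3.4 Inference for the Causal Set

**Theorem 3.** *Assume (A1)–(A3), and take any sequence $\omega\in\Omega$.*

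*(a) If $r>1-\alpha$, the $s$ SNPs with the largest $T_j$ include $\{1-o_P(1)\}s$ causal SNPs.*

*(b) If $r<1-\alpha$, every set $\widehat S$ of at most $s$ SNPs computed from the data satisfies $\mathbb E|\widehat S\cap S|=o(s)$, even if $\omega$ is known.*

This is an all-or-nothing transition, in the terminology of Reeves et al. (2019), at $n^2D=4s^2\log(p/s)$. Since $r^*<1-\alpha$, estimation of the genetic variance always begins before mapping does.

The gain from the image does not depend on normality or random effects. Say that a centered random element $P$ of a separable Hilbert space has *kurtosis at most $K$* if $\mathbb E\langle v,P\rangle^4\le K(\mathbb E\langle v,P\rangle^2)^2$ for all $v$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

**Theorem 4.** *Let $(X_i,Z_i,Y_i)$ be i.i.d., centered and square integrable, with $Z_i\in L_2(\mathcal T)$ and $p\ge2$. Suppose that each of $X_i,Z_i,Y_i$ has kurtosis at most $K$, that $\operatorname{Cov}(X_i)=I_p$, and that $\operatorname{Var}(Y_i)\le1$. Let $\Lambda$ be the unknown covariance operator of $Z_i$. Put*

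$$\gamma_j=\mathbb E(X_{ij}Z_i),\qquad S=\{j:\gamma_j\ne0\},\qquad s=|S|\ge1,\qquad g_S=\sum_{j\in S}\{\mathbb E(X_{ij}Y_i)\}^2 .$$

*Suppose that $\|\gamma_j\|^2\ge\rho$ on $S$ for a known $\rho>0$. There is an absolute constant $C_0$ such that, if $n\ge C_0K\|\Lambda\|_F\log p/\rho$, there are explicit estimators with*

$$P(\widehat S=S)\ge1-1/p,\qquad \mathbb E\{(\tilde g-g_S)^2\mid\widehat S=S\}\le C_0K^2\Big(\frac1n+\frac s{n^2}\Big).$$

Here the score may have further causal SNPs, and $g_S$ is the variance explained by those that affect the image. In model (2) with $r>0$ and image $H^{1/2}Z_i$, we have $\rho\sim D/s$ and $\|\Lambda\|_F\sim\sqrt D$. The condition becomes $n\gtrsim s\log p/\sqrt D$, within a factor $O(\sqrt{\log p})$ of the threshold in Theorem 3.

## 4 Implications for the ADNI Design

For $n=606$ and $p=6{,}087{,}205$ we have $\nu\approx0.41$, which is in the range of Corollary 1. Suppose that $s=2000$. The threshold for heritability is then $n^2D=2s^2\log(p/n^2)$, or $D\approx60$. The threshold for mapping is $D\approx350$. For comparison, any thirteen scalar traits have $D\le13$.

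These figures only evaluate the asymptotic formulas. They ignore linkage disequilibrium and lower-order terms, and we have not analyzed the data. They suggest that the heritability spectrum of an image deserves a place beside $n$ in study design.

## 5 Discussion

In model (1) the image is a covariate. Our results give it a second role, as a source of information on where the genetic signal lies. Under (A1)–(A3), the value of that information is given exactly by (3).

Several questions remain. The sharp constants use independent Gaussian genotypes, a shared causal set and known covariance components. Theorem 4 relaxes these conditions but still excludes linkage disequilibrium. Theorem 1 contains the relative error $\delta g$, so it does not give the exact absolute rate when $g$ is of constant order. Finally, we estimate the total genetic variance, and we do not split it into direct and mediated parts.

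## Supplementary Material

### S1 Preliminaries

Boldface $\mathbf X,\mathbf Z,\mathbf Y$ denote data matrices with one row per subject. For a matrix, $\|\cdot\|$ is the operator norm. The constants $C,c>0$ may change from line to line. "W.h.p." means with probability tending to one, and "negligible" means $O(p^{-k})$ for every $k$. We argue along an arbitrary sequence of parameters, which gives uniformity.

Condition (A2) implies $D\le\operatorname{tr}H\le s^{1-c_0}$. Put $b=2(\kappa+\alpha-\nu)$. Then $b=\alpha$ for $r\ge1-\alpha$. For $r<1-\alpha$, direct substitution gives

$$b=\alpha-u(1-\alpha)+ru(1+u)<\alpha,\qquad u=\min\Big\{1,\frac{1-\alpha-r}{2r}\Big\}\in(0,1], \tag{S1}$$

where $u=1$ if $r=0$.

We use four standard facts. For (F1) and (F2) see Vershynin (2018), and for (F3) see Devroye et al. (2018). Fact (F4) is a direct calculation.

**(F1)** The matrix $W=\mathbf X_S\mathbf X_S^T/s$ satisfies $\|W-I\|\le C\sqrt{n/s}$ outside an event of negligible probability. Also $\mathbb E\|W-I\|^k\le C_k(n/s)^{k/2}$ and $\mathbb E\|W-I\|_F^2=n(n+1)/s$.

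**(F2)** For standard normal $\zeta$, symmetric $A$ and $|\lambda|\|A\|\le1/4$,
$$\log\mathbb Ee^{\lambda(\zeta^TA\zeta-\operatorname{tr}A)}=\lambda^2\|A\|_F^2\{1+O(|\lambda|\|A\|)\}.$$
Hence $|\zeta^TA\zeta-\operatorname{tr}A|\le C(\|A\|_F\sqrt y+\|A\|y)$ with probability at least $1-2e^{-y}$.

**(F3)** If $\Sigma_1\succeq I/2$, the total variation distance between $N(m,\Sigma_1)$ and $N(m,\Sigma_2)$ is at most $3\|\Sigma_1-\Sigma_2\|_F$.

**(F4)** If $\mathbf G$ is a standard normal matrix with $n$ rows and $V$ is symmetric, then $\mathbb E\|\mathbf GV\mathbf G^T-(\operatorname{tr}V)I\|_F^2=n(n+1)\|V\|_F^2$.

**Lemma S1.** *Let $(P_i,Q_i)$, $i\le m$, be i.i.d., with $m\ge2$. Suppose each component has kurtosis at most $K$, with covariances $\Lambda_P$ and $\Lambda_Q$. Put*
$$U=\frac{\sum_{i\ne l}\langle P_i,P_l\rangle\langle Q_i,Q_l\rangle}{m(m-1)},\qquad\vartheta=\|\mathbb E\,P_1\otimes Q_1\|_F^2,\qquad e=\frac{K\|\Lambda_P\|_F\|\Lambda_Q\|_F}m .$$
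*Then $\mathbb EU=\vartheta$ and $\operatorname{Var}U\le4(\vartheta e+e^2)$.*

*Proof.* Condition on $P_1$, and then apply Minkowski's inequality in the eigenbasis of $\Lambda_P$. This gives

$$\mathbb E\langle P_1,P_2\rangle^4\le K\,\mathbb E\langle P_1,\Lambda_PP_1\rangle^2\le K^2\|\Lambda_P\|_F^4 . \tag{S2}$$

Let $V_i=P_i\otimes Q_i$, with second-moment operator $\Gamma$. By Cauchy–Schwarz and (S2), $\|\Gamma\|_F^2=\mathbb E\langle V_1,V_2\rangle^2\le m^2e^2$. Hence $\mathbb E\langle V_1,\mathbb EV_2\rangle^2\le\vartheta me$. Insert these bounds in Hoeffding's variance formula,

$$\operatorname{Var}U\le\frac4m\mathbb E\langle V_1,\mathbb EV_2\rangle^2+\frac2{m(m-1)}\mathbb E\langle V_1,V_2\rangle^2 . \tag{S3}$$

This proves the lemma. ∎

The next lemma is due to Goldstein et al. (2017).

**Lemma S2.** *Let $o_1,\dots,o_s$ be the columns of a Haar orthogonal matrix, with $s\ge4$. For square-integrable $F$, $\operatorname{Var}\sum_jF(o_j)\le2s\operatorname{Var}F(o_1)$.*

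*Proof.* The map $F\mapsto\mathbb E\{F(o_2)\mid o_1\}$ is the spherical Radon transform. It annihilates harmonics of odd degree. By the Funk–Hecke formula, it multiplies those of degree $2l$ by $(-1)^l\prod_{i=1}^l(2i-1)/(s+2i-3)$. Thus $|\operatorname{Cov}\{F(o_1),F(o_2)\}|\le\operatorname{Var}F(o_1)/(s-1)$. ∎

### S2 Proofs of Theorems 1 and 3(a)

Assume $r>0$ until the end of Step 5. Then $D\ge p^c$.

**Step 1: the effects.** Given $B$, the covariance of $Z_i$ is $\Lambda=B^TB+I-H$. The bound of Koltchinskii and Lounici (2017) for Gaussian sample covariances gives
$$\mathbb E\|B^TB-H\|\le C\{(\operatorname{tr}H/s)^{1/2}+\operatorname{tr}H/s\}\to0 .$$
Together with (F2) and a union bound over $j$, this shows that w.h.p.

$$\|\Lambda-I\|=o(1),\qquad\max_{j\in S}\Big|\frac sD\sum_kh_kB_{jk}^2-1\Big|=o(1). \tag{S4}$$

In particular $\|H^{1/2}\Lambda H^{1/2}\|_F^2\sim D$. Also, w.h.p. the variance of $Y_i$ given the effects is at most $C$.

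**Step 2: the image kernel.** In Steps 2–4 all data matrices refer to the first group. Put $A=\mathbf X_S^TM\mathbf X_S/s$. We claim that w.h.p.

$$\|M\|+\|A\|\le p^{-c},\qquad\|A\|_F^2=\tfrac12+o(1),\qquad\operatorname{tr}A=\{1+o(1)\}\frac{n\sqrt D}{\sqrt2\,s}. \tag{S5}$$

Condition on effects satisfying (S4). The quantity $\|\mathbf K\|_F^2$ is a multiple of a U-statistic. Its mean is $\{1+o(1)\}n^2D$, and its relative variance is $O(1/n)$ by (S2). Thus $\|\mathbf K\|_F\sim n\sqrt D$ w.h.p.

For a unit vector $v$ we have $\mathbf Z^Tv\sim N(0,\Lambda)$. Apply (F2) with $y=3n$ on a $1/4$-net of at most $9^n$ points. W.h.p.
$$\|\mathbf ZH\mathbf Z^T-\operatorname{tr}(H\Lambda)I\|\le C(\sqrt{nD}+n).$$
Deleting the diagonal at most doubles this norm, so $\|M\|\le C(n^{-1/2}+D^{-1/2})$. The nonzero eigenvalues of $A$ are those of $W^{1/2}MW^{1/2}$. Hence (F1) gives the first two claims in (S5).

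Finally, $\operatorname{tr}(\mathbf KW)=n_1(n_1-1)U/s$, where $U$ is the statistic of Lemma S1 for $(X_{iS},H^{1/2}Z_i)$. Here $\vartheta\sim D$ and $e\le C\sqrt{sD}/n=o(D)$. This gives the third claim. Note that $\operatorname{tr}A/\sqrt{2\log p}\to\sqrt r$.

**Step 3: the weights treat all directions alike.** Let $O$ be an independent Haar matrix with columns $o_j$. Replace $(\mathbf X_S,B,\eta)$ by $(\mathbf X_SO,O^TB,O^T\eta)$, in both groups. This preserves the joint law and leaves $\mathbf Z$, $\mathbf Y$ and $g$ unchanged. We may therefore condition on the unrotated variables, assume (S5), and write
$$T_j=s\,o_j^TAo_j,\qquad\theta_j=\sqrt g\,\langle o_j,v\rangle\qquad(j\in S),$$
where $v$ is a fixed unit vector.

Represent one column as $o=\zeta/\|\zeta\|$ with $\zeta\sim N(0,I_s)$. Write $\zeta=\zeta_vv+\zeta_\perp$ with $\zeta_\perp\perp v$, and put $T=s\,o^TAo$. By (F2), outside an event of probability $p^{-10}$,
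$$\Big|\frac s{\|\zeta\|^2}-1\Big|\le C\sqrt{\frac{\log p}s},\qquad|\zeta^TA\zeta|\le\frac n{\sqrt s}+C\log p,\qquad|\zeta^TA\zeta-\zeta_\perp^TA\zeta_\perp|\le C\|A\|\log p .$$
So $T$, $\zeta^TA\zeta$ and $\zeta_\perp^TA\zeta_\perp$ differ by at most $p^{-c}$ outside that event.

The function $\log w_t$ is Lipschitz with constant $\log p$, and $\zeta_v$ is independent of $\zeta_\perp$. Put $f_t=\mathbb Ew_t(T)$. Bounding the exceptional event by Cauchy–Schwarz, we obtain, uniformly in $t$,
$$\mathbb E\big\{w_t(T)(s\langle o,v\rangle^2)^k\big\}=\{2k-1+o(1)\}f_t+O(p^{-4}),\qquad k=1,2 .$$

Apply Lemma S2 and Chebyshev's inequality, using $w_t^2\le w_t$. There are $O(\sqrt{\log p})$ thresholds. Hence w.h.p., for all $t$, both sums

$$\sum_{j\in S}w_t(T_j)\quad\text{and}\quad\sum_{j\in S}w_t(T_j)\,s\langle o_j,v\rangle^2\quad\text{equal}\quad\{1+o(1)\}sf_t+O\big(\sqrt{1+sf_t}\,\log p\big). \tag{S6}$$

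**Step 4: a good threshold exists.** Fix $0<x<\sqrt2$ and let $t=\lceil x\sqrt{2\log p}\rceil$. By (F2) and (S5), the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998) applies to $(\zeta^TA\zeta-\operatorname{tr}A)/\sqrt{2\log p}$, with speed $\log p$ and rate function $y^2$. Therefore
$$sf_t\ge p^{\alpha-(x-\sqrt r)_+^2-o(1)} .$$

For $j\notin S$, the vector $\mathbf x_j$ is independent of $M$, and $\operatorname{tr}M=0$. Since $w_t(y)\le e^{t(y-t)}$, (F2) and Markov's inequality give, w.h.p.,

$$\sum_{j\notin S}w_t(T_j)\le p^{1-x^2+o(1)} . \tag{S7}$$

Choose $x$ as follows, with $u$ from (S1).

| Range of $r$ | $x$ | $\alpha-(x-\sqrt r)_+^2$ | $1-x^2$ |
|---|---|---|---|
| $0<r\le(1-\alpha)/3$ | $2\sqrt r$ | $\alpha-r$ | $1-4r$ |
| $(1-\alpha)/3<r<1-\alpha$ | $(1+u)\sqrt r$ | $b$ | $b$ |
| $r\ge1-\alpha$ | $\sqrt{1-\alpha}$ | $\alpha$ | $\alpha$ |

We have $b>0$ because $\kappa>0$, so $x<\sqrt2$ in each row. In each row, both $sf_t$ and $(sf_t)^2/p^{1-x^2}$ are at least $p^{b-o(1)}$. Thus (S6) and (S7) show that, at this threshold,

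$$\frac{s^{-1}\sum_{j\in S}w_t(T_j)}{e_t}\ge\frac{n_2}s\,p^{b/2-o(1)}=p^{\kappa-o(1)} . \tag{S8}$$

**Step 5: the second group.** Condition on the effects and the first group. By (S4), the means of $\widehat G_t$ and $\widehat N_t$ are
$$G_t=\sum_{j\in S}w_t(T_j)\theta_j^2,\qquad N_t=\{1+o(1)\}\frac1s\sum_{j\in S}w_t(T_j).$$
Apply Lemma S1 with $P_i=(w_t(T_j)^{1/2}X_{ij})_{j\le p}$, and with $Q_i=Y_i$ or $Q_i=(H/D)^{1/2}Z_i$. The two variances are at most $C(G_te_t+e_t^2)$ and $C(N_te_t+e_t^2)$. By Chebyshev's inequality, w.h.p. for all $t$,

$$|\widehat G_t-G_t|\le\frac{G_t}{\log p}+2e_t\log^3p,\qquad|\widehat N_t-N_t|\le\frac{N_t}{\log p}+2e_t\log^3p . \tag{S9}$$

By (S8), (S9) and the choice of $\hat t$, we have $N_{\hat t}/e_{\hat t}\ge p^{\kappa-o(1)}$ and $\widehat N_{\hat t}\sim N_{\hat t}$. Since $e_{\hat t}\ge1/n$, it follows that $\sum_{j\in S}w_{\hat t}(T_j)\ge s/n\ge p^c$. Then (S6) gives $G_{\hat t}=\{1+o(1)\}gN_{\hat t}$. Hence
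$$\hat g=\{1+o(1)\}g+O(p^{-\kappa+o(1)}).$$

If $r=0$, take all weights equal to one. The bound on the variance of $Y_i$ in Step 1 still holds. So the first inequality in (S9) holds with $G_t=g$ and $e_t=(1+\sqrt p)/n_2=p^{-\kappa+o(1)}$. This proves Theorem 1.

For Theorem 3(a), take $1-\alpha<x^2<\min(r,2)$ in Step 4. By (S7), only $o_P(s)$ null SNPs have $T_j\ge t$. By Step 3 and (F2), each causal SNP has $T_j\ge t$ with probability $1-o(1)$. The claim follows from Markov's inequality. ∎

### S3 The Information Between Genotypes and Traits

In this section $\mathbf Z$ is any collection of traits generated like the image in (A1), with $h_k\in[0,1]$. We assume (A3) with $r<1-\alpha$. Given $(\mathbf X,S)$, the columns $\mathbf z_k$ are independent $N\{0,I+h_k(W-I)\}$.

Let $J=\lfloor p/s\rfloor$. Generate $S$ by drawing $s$ disjoint blocks of $J$ SNPs uniformly at random, and then one causal SNP uniformly from each block. Condition on the blocks. Write $x_1,\dots,x_J\in\mathbb R^n$ for the genotype columns in the first block. Let $V=s^{-1}\sum\mathbf x_j\mathbf x_j^T$, summed over the causal SNPs of the other blocks.

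Given $\mathbf X$ and those other causal SNPs, the law of $\mathbf Z$ is $J^{-1}\sum_iP_{x_i}$, where
$$P_x=\bigotimes_kN\Big\{0,\ \Sigma_k+\frac{h_k}s(xx^T-I)\Big\},\qquad\Sigma_k=(1-h_k)I+h_k(V+I/s).$$
Define
$$P_*=\bigotimes_kN(0,\Sigma_k),\qquad L_x=\frac{dP_x}{dP_*},\qquad\Delta_k(x)=\frac{h_k}s\Sigma_k^{-1/2}(xx^T-I)\Sigma_k^{-1/2}.$$

Call $V$ *typical* if $\|V-I\|\le C\sqrt{n/s}$, and call $x$ *typical* if $\|x\|^2\le n+n^{2/3}$. Outside an event of negligible probability, $V$ and all the $x_i$ are typical. For typical $V$ and $x$,

$$\max_k\|\Delta_k(x)\|\le Cn/s,\qquad\sum_k\|\Delta_k(x)\|_F^2\le\{4r+o(1)\}\log p . \tag{S10}$$

A Gaussian integral and a second-order expansion, in which the linear terms cancel, then give

$$\mathbb E_{P_x}L_x^u=\prod_k\det(I+\Delta_k)^{-u/2}\det(I-u\Delta_k)^{-1/2}\le p^{ru(1+u)+o(1)} . \tag{S11}$$

By (S1), this means $\mathbb E_{P_x}(L_x/J)^u\le p^{b-\alpha+o(1)}$.

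**Proof of Theorem 3(b).** For known $\omega$, the pair $(Z_i,Y_i)$ is a collection of $d+1$ traits with i.i.d. Gaussian effects. If $Y_i$ is a linear function of $Z_i$, discard it. Otherwise, diagonalize the genetic and environmental covariances of the pair. The new principal heritabilities interlace the old ones, so $D$ increases by at most one and $r$ is unchanged. We may thus absorb $\mathbf Y$ into $\mathbf Z$.

Let $i_*$ be the causal index in the first block. Given the data and the other causal SNPs, its posterior probabilities are $\pi_i=L_{x_i}/\sum_lL_{x_l}$. For fixed $\delta>0$,
$$P(\pi_{i_*}>\delta)\le P(L_{x_{i_*}}>\delta^2J)+P\Big(J^{-1}\sum_lL_{x_l}<\delta\Big)\le o(1)+\delta .$$
The first term is bounded by (S11) and $b<\alpha$. The second is at most $\delta$ because $J^{-1}\sum_lL_{x_l}$ is the density of the true conditional law with respect to $P_*$.

Hence $P(i_*\in\widehat S)\le o(1)+\delta+\delta\,\mathbb E|\widehat S\cap\text{block 1}|$. Summing over the blocks gives $\mathbb E|\widehat S\cap S|\le\{2\delta+o(1)\}s$. ∎

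**Lemma S3.** *If also $\max_kh_k\le1-c_0$, the mutual information satisfies $I(\mathbf X;\mathbf Z)\le p^{b+o(1)}+o(1)$.*

*Proof.* The blocks are independent of $\mathbf X$, so revealing them can only increase the information. Apply the chain rule over blocks. The genotypes in one block are independent of the genotypes and causal indices in all other blocks. Conditioning on all of these therefore increases each term. By symmetry and the variational bound for mutual information,

$$I(\mathbf X;\mathbf Z)\le s\,\mathbb E\,\mathrm{KL}\Big(J^{-1}\sum_iP_{x_i}\,\Big\|\,P_*\Big). \tag{S12}$$

We always have $\Sigma_k\succeq c_0I$ and $\Delta_k\succeq-I/2$ for large $p$. Thus $\mathrm{KL}(P_x\|P_*)\le C\sum_k\|\Delta_k(x)\|_F^2$. By convexity and Cauchy–Schwarz, the atypical event makes a negligible contribution to (S12).

Now fix a typical $V$, and let the $x_i$ be i.i.d. normal vectors conditioned to be typical. Put $\bar L=\mathbb E_xL_x$ under this law. By symmetry and Jensen's inequality in $x_2,\dots,x_J$, the expected divergence is at most $\mathbb E\log(\bar L+L_{x_1}/J)$, where $\mathbf Z\sim P_{x_1}$.

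For $z,y\ge0$, concavity gives
$$\log(z+y)\le\log(1+y)+\frac{z-1}{1+y}\le2\log(1+y)+z-1\le\frac2uy^u+z-1 .$$
By (S11), the expected divergence is therefore at most $p^{b-\alpha+o(1)}+\chi$, where $\chi=\mathbb E_{P_*}\bar L^2-1$. It remains to prove $s\chi\to0$.

For independent typical $x,x'$, write $\Delta_k=\Delta_k(x)$ and $\Delta'_k=\Delta_k(x')$. A Gaussian integral and the series for $\log\det$ give
$$1+\chi=\mathbb E\prod_k\det(I-\Delta_k\Delta_k')^{-1/2}\le\mathbb Ee^{\Phi+R},\qquad\Phi=\frac12\sum_k\operatorname{tr}(\Delta_k\Delta'_k),\quad R=\sum_k\|\Delta_k\Delta_k'\|_F^2 .$$
By (S10), $|\Phi|\le C\log p$ and $R=o(1)$.

For unconditioned normal $x,x'$, we have $\mathbb E(xx^T-I)=0$ and $\mathbb E(xx^T-I)^2=(n+1)I$. It follows that
$$\mathbb E\Phi=0,\qquad(\mathbb E\Phi^2)^{1/2}\le\frac{CDn}{s^2}\le\frac{C\log p}n,\qquad\mathbb ER\le\frac{CDn^3}{s^4}\le\frac{Cn\log p}{s^2}.$$
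Conditioning on typicality changes these moments negligibly.

The variable $\Phi$ is a polynomial of degree four in $(x,x')$. Gaussian hypercontractivity, $\|\Phi\|_k\le k^2\|\Phi\|_2$, shows that $P(|\Phi|>1/2)$ is negligible. On that event $e^{\Phi+R}\le p^C$. Off it, $e^{\Phi+R}\le1+\Phi+2\Phi^2+2R$. Thus
$$s\chi\le\frac{Cs\log^2p}{n^2}+\frac{Cn\log p}s+o(1)\to0,$$
because $\alpha/2<\nu<\alpha$. ∎

### S4 A Non-Heritable Score That Imitates a Heritable One

A heritable score is correlated with the image through their shared genes. The null model must reproduce this correlation through the environment.

Let $\Psi=I-H$, let $\psi_k=1-h_k$, and let $\mathbf E=\mathbf Z-\mathbf X_SB$. For $g_0\le1/2$, define
$$\begin{aligned}\mathbf Y^1&=\mathbf X_S\theta+\sqrt{1-g_0}\,\boldsymbol\epsilon,&\theta&\sim N(0,g_0I/s),\\ \mathbf Y^0&=\mathbf E\xi+\sigma_0\boldsymbol\epsilon,&\xi&\sim N(0,g_0H\Psi^{-2}/s).\end{aligned}$$
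Here $\sigma_0^2=1-g_0\operatorname{tr}(H\Psi^{-1})/s\to1$, and $\theta,\xi$ are independent of all other variables.

**Lemma S4.** *Assume (A2) and (A3) with $r<\infty$. If $I(\mathbf X;\mathbf Y^1\mid\mathbf Z)\to0$, then the total variation distance between $(\mathbf X,\mathbf Z,\mathbf Y^1)$ and $(\mathbf X,\mathbf Z,\mathbf Y^0)$ tends to zero.*

*Proof.* **Step 1: the laws of $(\mathbf Z,\mathbf Y^1)$ and $(\mathbf Z,\mathbf Y^0)$ are close.** Given $B$, the matrix $\mathbf G=\mathbf Z\Lambda^{-1/2}$ is standard normal, and $\Lambda\succeq c_0I$. Regress the score on the image, given $B,\theta,\xi$. For $\iota=0,1$ this yields
$$\mathbf Y^\iota=\mathbf Gm_\iota+(v_\iota-\|m_\iota\|^2)^{1/2}\boldsymbol\epsilon',$$
where $\boldsymbol\epsilon'$ is standard normal and independent of $(\mathbf G,B,\theta,\xi)$, and
$$m_1=\Lambda^{-1/2}B^T\theta,\quad v_1=1-g_0+\|\theta\|^2,\qquad m_0=\Lambda^{-1/2}\Psi\xi,\quad v_0=\sigma_0^2+\xi^T\Psi\xi .$$

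Given $B$, we have $m_\iota\sim N(0,V_\iota)$, with
$$V_1=\frac{g_0}s\Lambda^{-1/2}B^TB\Lambda^{-1/2},\qquad V_0=\frac{g_0}s\Lambda^{-1/2}H\Lambda^{-1/2}.$$
Both satisfy $\|V_\iota\|\le C/s$, and w.h.p. $\operatorname{tr}V_\iota\le1/2$. On that event, the residual variance $v_\iota-\|m_\iota\|^2$ has conditional mean $1-\operatorname{tr}V_\iota$ and conditional variance $O(1/s)$. By (F3), replacing it by its mean costs $O(\sqrt{n/s})$ in total variation.

After this replacement, the law of $\mathbf Y^\iota$ given $(B,\mathbf Z)$ is $N\{0,(1-\operatorname{tr}V_\iota)I+\mathbf GV_\iota\mathbf G^T\}$. By (F4), the expected squared Frobenius distance between the two covariances is at most
$$\frac{Cn^2}{s^2}\mathbb E\|B^TB-H\|_F^2=\frac{Cn^2\{(\operatorname{tr}H)^2+D\}}{s^3}\le Cs^{-c_0}\log p\to0 .$$
Fact (F3) completes the step.

**Step 2: given $\mathbf Z$, the score $\mathbf Y^0$ is nearly independent of $\mathbf X$.** Now write $\Sigma_k=I+h_k(W-I)\succeq c_0I$. Given $(\mathbf X,S,\mathbf Z)$, the columns of $\mathbf E$ are independent $N(\psi_k\Sigma_k^{-1}\mathbf z_k,\ \psi_kI-\psi_k^2\Sigma_k^{-1})$. Given also $\xi$, the score $\mathbf Y^0$ is normal with
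$$\text{mean }\sum_k\xi_k\psi_k\Sigma_k^{-1}\mathbf z_k,\qquad\text{covariance }\sigma_0^2I+\sum_k\xi_k^2(\psi_kI-\psi_k^2\Sigma_k^{-1}).$$

Replace each $\xi_k^2$ in the covariance by its mean. By (F3), this costs $O(\sqrt{nD}/s)=o(1)$. Integrating over $\xi$ then gives $N(0,\Gamma')$, where
$$\Gamma'=I+\frac{g_0}s\sum_kh_k(\Sigma_k^{-1}\mathbf z_k\mathbf z_k^T\Sigma_k^{-1}-\Sigma_k^{-1}).$$
Compare this with
$$\Gamma=I+\frac{g_0}s\sum_kh_k(\mathbf z_k\mathbf z_k^T-I)\succeq I/2,$$
which depends only on $\mathbf Z$. With $Q_k=\Sigma_k^{-1}\mathbf z_k\mathbf z_k^T\Sigma_k^{-1}-\mathbf z_k\mathbf z_k^T$,
$$\Gamma'-\Gamma=\frac{g_0}s\sum_kh_k\{Q_k-\mathbb E(Q_k\mid W)\}-\frac{g_0D}s(W-I).$$
The $Q_k$ are independent given $W$, and $\|Q_k\|_F\le C\|W-I\|\|\mathbf z_k\|^2$. By (F1),
$$\mathbb E\|\Gamma'-\Gamma\|_F^2\le C\,\frac{n^2D}{s^2}\cdot\frac{n+D}s\to0 .$$
Hence the law of $(\mathbf X,\mathbf Z,\mathbf Y^0)$ is within $o(1)$ of the law $\mathsf Q$ in which the score is drawn from $N(0,\Gamma)$ given $(\mathbf X,\mathbf Z)$.

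**Step 3.** By Pinsker's inequality, $(\mathbf X,\mathbf Z,\mathbf Y^1)$ is within $o(1)$ of the law in which the score is drawn from the conditional law of $\mathbf Y^1$ given $\mathbf Z$ alone. By Steps 1 and 2, that conditional law is within $o(1)$ of $N(0,\Gamma)$ on average over $\mathbf Z$. So $(\mathbf X,\mathbf Z,\mathbf Y^1)$ is also within $o(1)$ of $\mathsf Q$. ∎

### S5 Proofs of Theorem 2 and Corollary 1

Suppose first that $r\ge1-\alpha$. Under $\omega(g_0)$, the score is $N\{0,I+g_0(W-I)\}$ given $(\mathbf X,S,\mathbf Z)$. Under $(0,0,0,1)\in\Omega_0$, it is $N(0,I)$. By (F1) and (F3), the distance between the two laws is at most $Cg_0n/\sqrt s\to0$.

Now let $r<1-\alpha$. Decreasing $\delta$ if necessary, assume $b+\delta<\alpha$, and put $q=\lceil p^{b+\delta}\rceil$. Adjoin to the image $q$ further traits $\mathbf y_1,\dots,\mathbf y_q$. Each has heritability $g_0$, with independent effects on $S$ and independent noise. This increases $D$ by $qg_0^2$. Since $2\kappa=2\nu-2\alpha+b$,
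$$qg_0^2n^2/s^2\le p^{-\delta+o(1)}+n^2/s^2\to0 .$$
So $r$ is unchanged. By the chain rule and Lemma S3,
$$\sum_{l=1}^qI(\mathbf X;\mathbf y_l\mid\mathbf Z,\mathbf y_1,\dots,\mathbf y_{l-1})\le I(\mathbf X;\mathbf Z,\mathbf y_1,\dots,\mathbf y_q)\le p^{b+o(1)}+o(1)=o(q).$$
Therefore some term of the sum, say the $l$th, is $o(1)$.

Regard $\mathbf Z^+=(\mathbf Z,\mathbf y_1,\dots,\mathbf y_{l-1})$ as the image. It satisfies (A2) with a smaller $c_0$, because
$$\{\operatorname{tr}H+(l-1)g_0\}^2\le2\max(s^{1-c_0},q)\{D+(l-1)g_0^2\}.$$
Apply Lemma S4 to $\mathbf Z^+$ with $\mathbf Y^1=\mathbf y_l$, and then discard $\mathbf y_1,\dots,\mathbf y_{l-1}$. The laws of $(\mathbf X,\mathbf Z,\mathbf y_l)$ and $(\mathbf X,\mathbf Z,\mathbf Y^0)$ are within $o(1)$ of each other.

The first law is $P_{\omega(g_0)}$. Given the random vector $\xi$, the second is model (2) with slope $\xi_{1:d}$ and
$$a=-\xi_{1:d},\qquad\tau=0,\qquad\sigma^2=\sigma_0^2+\sum_{k>d}\psi_k\xi_k^2 .$$
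Since $\mathbb E\|\xi\|^2\to0$, this parameter lies in $\Omega_0$ w.h.p. Thus $P_{\omega(g_0)}$ is within $o(1)$ of a mixture over $\Omega_0$, which proves Theorem 2.

For Corollary 1, note that $\kappa$ is continuous and strictly increasing in $r$ on $[0,1-\alpha]$. It is negative at $0$ and positive from $1-\alpha$ on. Solving $\kappa=0$ in (3) gives $r^*$. For $r>r^*$, apply Theorem 1 and the fact that $g\le C$ w.h.p. For $r<r^*$, apply Theorem 2 with $\delta<-\kappa$ and $g_0=1/2$. ∎

### S6 Proof of Theorem 4

Divide half of the subjects into an odd number $L\in[16\log p,16\log p+2]$ of equal groups, discarding any remainder. Since $\rho\le\|\Lambda\|\le\|\Lambda\|_F$, each group has at least two subjects when $C_0$ is large.

In each group, compute the statistic of Lemma S1 for $(X_{ij},Z_i)$. Its mean is $\vartheta_j=\|\gamma_j\|^2$, and $e\le\rho/128$ for large $C_0$. By Chebyshev's inequality, its error is at least $\max(\vartheta_j,\rho)/2$ with probability at most $1/4$.

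Let $\widehat S$ consist of the SNPs whose median over the groups exceeds $\rho/2$. Hoeffding's inequality and a union bound give $P(\widehat S\ne S)\le pe^{-L/8}\le1/p$.

Let $\tilde g$ be the statistic of Lemma S1 for $(X_{i\widehat S},Y_i)$ on the other half. On $\{\widehat S=S\}$ it is unbiased for $g_S$. With $\theta_S=\mathbb E(X_{iS}Y_i)$, the first expectation in (S3) is $\mathbb E\{(X_{iS}^T\theta_S)^2Y_i^2\}\le Kg_S\le K$. The second is at most $K^2s$ by (S2). This gives the stated bound. ∎
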